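# Sparsity and Sharp Error Asymptotics of Convex Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex-NMF approximates a data matrix by $X\approx XWG^T$ with $W,G\ge 0$. It was introduced as a relaxation of K-means clustering whose factors are sparse without any penalty. We prove this sparsity for the kernel form of the method, on $n$ samples from a $d$-dimensional density. For the Gaussian kernel, at every KKT point within a constant factor of the optimum, a typical row of $G$ has $O(1)$ nonzero entries and a typical column of $W$ has $O(\log n)$, although $X$ has rank $n$. For global minimizers we extend this to all smooth scale mixtures of Gaussian kernels. We also determine what the relaxation gains. For any curved feature map, the optimal error with $k$ factors is asymptotic to a constant times $k^{-4/d}$, which is the square of the K-means rate. We give a variational formula for the constant and find the limiting distribution of the basis vectors.

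**Index Terms**

Nonnegative Matrix Factorization, Kernel Methods, Sparsity, Quantization, Clustering

## I. Introduction

The singular value decomposition (SVD) and K-means clustering are both low-rank approximations of a data matrix. The first is accurate, but its factors are dense and have mixed signs. The second is easy to interpret, but it replaces each observation by a single prototype. Nonnegative matrix factorization (NMF) [1] is often used as a compromise. Sign constraints do not always give sparse factors, however, and sparsity is commonly imposed by additional constraints [2].

Ding, Li and Jordan [3] proposed Convex-NMF, in which the basis vectors are convex combinations of the data, together with its kernel version, Kernel-NMF. They made two structural claims: the factorization is a soft form of K-means, and both factors are sparse of their own accord. They proved a connection with clustering when $G$ is required to be orthogonal. They supported sparsity by an analysis of the case $X^TX=I$, a parameter count and experiments. This leaves two questions about the factorization as it is actually used. How sparse are its factors? How much accuracy does it gain over K-means?

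Most related theory concerns archetypal analysis [4], in which the rows of $G$ must also sum to one; see [5] for its kernel form and [6] for a survey. This theory includes consistency for a fixed number of factors [7] and error bounds based on approximating the identity matrix [8]. Carathéodory's theorem gives solutions whose support sizes are bounded in terms of the rank of $X$, but this says nothing for the Gaussian kernel, where the rank is $n$. For a fixed dictionary, sparsity caused by nonnegativity has been studied in least squares [9] and in kernel regression, where Shekkizhar and Ortega [10] give geometric criteria for a weight to vanish. A similar effect occurs in nonparametric mixture estimation [11]. To our knowledge, no bounds on the number of nonzeros have been proved for the jointly optimized factors of Kernel-NMF.

The error of K-means with many centers is described by Zador's theorem [12]. The closest precedent for our error analysis is the Zador theorem of Pagès and Wilbertz [13] for *dual quantization*, in which every point is required to be a barycenter of grid points. In Convex-NMF there is no grid and no barycentric constraint, and we have to show that both emerge from the optimization. The exponent we find reflects Korovkin's principle that positive linear operators are at best second-order accurate [14].

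In this paper we answer both questions for data of fixed intrinsic dimension. We prove that the factors have exact zeros, with explicit orders for their support sizes, and we find the sharp asymptotic error. The sparsity comes from the curvature of the data in feature space. It does not require slowly decaying singular values, which was the mechanism suggested in [3].

Section II states the results and Section III collects basic estimates. Section IV proves sparsity for the Gaussian kernel. Section V determines the error and uses it to extend sparsity to other kernels. Section VI evaluates the Gaussian constant and discusses the hypotheses, and Section VII concludes.

## II. Convex-NMF on curved data

### A. The factorization

Let $\Omega\subset\mathbb R^d$ be a finite union of convex bodies (compact convex sets with nonempty interior). Let $x_1,x_2,\ldots$ be independent samples from a density $\rho$ that is continuous and positive on $\Omega$. Let $\phi$ be a $C^3$ map from $\mathbb R^d$ to a real Hilbert space, and put $X=(\phi(x_1),\ldots,\phi(x_n))$. Convex-NMF minimizes

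$$J=\frac1n\|X-XWG^T\|^2=\frac1n\sum_i\|r_i\|^2,\qquad r_i=\phi(x_i)-\sum_\ell G_{i\ell}f_\ell,\qquad f_\ell=\sum_jW_{j\ell}\phi(x_j),$$

over $W,G\in\mathbb R_+^{n\times k}$. Matrix norms are Frobenius norms. We scale the columns of $W$ to sum to one and write $J^*$ for the minimum. The KKT conditions are

$$\langle r_i,f_\ell\rangle\le0,\quad\text{with equality if }G_{i\ell}>0,\tag{1}$$

$$\sum_iG_{i\ell}\langle r_i,\phi(x_j)\rangle\le0,\quad\text{with equality if }W_{j\ell}>0.\tag{2}$$

The *location* of factor $\ell$ is $a_\ell=\sum_jW_{j\ell}x_j$. The *weight* of a set $B$ of factors is

$$m(B)=\frac1n\sum_i\sum_{\ell\in B}G_{i\ell}.$$

In our setting the total weight is $1+O(\sqrt J)$, by Lemma 4 below. Throughout, $h=k^{-1/d}$. The positive constants $c,C,\gamma$ depend only on $\Omega,\rho,\phi$ and may change from line to line.

### B. Curved feature maps

We call $\phi$ *curved* if the following hold for every $x\in\Omega$.

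(C1) The vectors $\phi(x),\partial_1\phi(x),\ldots,\partial_d\phi(x)$ are linearly independent.

(C2) There is a vector $u_x$ with $\|u_x\|\le1$, $\langle u_x,\phi(x)\rangle=0$, and $\langle u_x,\phi(y)\rangle\ge c|y-x|^2$ for all $y\in\Omega$.

Our main examples are the feature maps of the *smooth radial kernels*

$$\kappa(x,y)=\langle\phi(x),\phi(y)\rangle=\int e^{-t|x-y|^2/2}\,d\nu(t),$$

where $\nu$ is a probability measure on $(0,\infty)$ with finite third moment. They include the Cauchy and inverse multiquadric kernels. The Gaussian kernel is the case $\nu=\delta_1$; other bandwidths amount to rescaling $\Omega$.

To check curvature, write $D^2\phi(x)[M]=\sum_{a,b}M_{ab}\partial_a\partial_b\phi(x)$, let $\bar t$ be the mean of $\nu$, and set

$$p_x(M)=D^2\phi(x)[M]+\bar t\,(\operatorname{Tr}M)\,\phi(x).$$

For $M\succeq0$ and $z$ in a fixed bounded set,

$$\langle p_x(M),\phi(x+z)\rangle=\int\big(t^2z^TMz+(\bar t-t)\operatorname{Tr}M\big)e^{-t|z|^2/2}d\nu(t)\ge c\,z^TMz,\tag{3}$$

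because two decreasing functions of $t$ have nonnegative covariance. The value and gradient of this function vanish at $z=0$. Taking $M=I$ gives (C2), and the vectors in (C1) are orthogonal and nonzero.

Curvature is preserved under composition with a $C^3$ map $\psi$ that is an injective immersion on $\Omega$. Thus radial kernels on a parametrized $d$-dimensional manifold are covered, in any ambient dimension. So is linear Convex-NMF of the data $(1,\psi(x))$ when $|\psi|=1$.

### C. Main results

**Theorem 1:** Let the kernel be Gaussian and $n\ge2$. With probability at least $1-n^{-2}$, the following holds for all $k$ with $k^2\log n\le n$. We have $J^*\le Ck^{-4/d}$. For every $A\ge1$ and every KKT point with $J\le Ak^{-4/d}$:

(A) For each $s\ge1$, the fraction of rows of $G$ with more than $s$ nonzero entries is at most $CAs^{-\gamma}$. The fraction with fewer than $d+1$ is at most $CAk^{-\gamma}$.

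(B) The columns of $W$ with more than $C\log n$ nonzero entries have total weight at most $CAk^{-\gamma}$.

The other two theorems hold almost surely in the regime

$$n\to\infty,\qquad k=k(n)\to\infty,\qquad k^2\log n=o(n).\tag{4}$$

We call a sequence of factorizations *asymptotically optimal* if $J\le(1+o(1))J^*$.

**Theorem 2:** For a smooth radial kernel, consider any asymptotically optimal sequence of KKT points, for example global minimizers. All but $o(k)$ columns of $W$ have at most $C\log n$ nonzero entries. For each $s\ge1$, the fraction of rows of $G$ with more than $s$ nonzero entries is at most $Cs^{-\gamma}+o(1)$.

To describe the error we need a local cost. For $x$ in the interior of $\Omega$ and symmetric $M$, let

$$U_x=\{u:\ \|u\|\le1,\ \langle u,\phi(x)\rangle=0,\ \langle u,\phi(y)\rangle\ge0\text{ for }y\in\Omega\},$$

$$N_x(M)=\max_{u\in U_x}\tfrac12\langle u,D^2\phi(x)[M]\rangle .$$

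For a positive multiple $N$ of some $N_x$ and a finite set $Y\subset\mathbb R^d$, define

$$\Delta_Y(x)=\min_\mu N\Big(\sum_{y\in Y}\mu_y(y-x)(y-x)^T\Big),\qquad Q(N)=\inf_Y|Y|^{4/d}\int_{[0,1]^d}\Delta_Y^2 .\tag{5}$$

Here $\mu$ ranges over the probability vectors on $Y$ with mean $x$, and the minimum is $\infty$ if there are none. With the trace in place of $N$, $\Delta_Y$ is the quadratic local cost of [13]. Put

$$\omega(x)=\big(Q(N_x)\rho(x)\big)^{d/(d+4)},\qquad Z=\int_\Omega\omega .$$

**Theorem 3:** Let $\phi$ be curved. Then $0<Z<\infty$ and:

(A) $k^{4/d}J^*\to Z^{1+4/d}$.

(B) For every asymptotically optimal sequence, the empirical distribution of $a_1,\ldots,a_k$ converges weakly to the density $\omega/Z$. Every set of factors of weight $o(1)$ has $o(k)$ elements.

For a radial kernel and $u\in U_x$ we have $\langle u,D^2\phi(x)[M]\rangle=\langle u,p_x(M)\rangle$. For nonzero $M\succeq0$, Eq. (3) then shows that the unique maximizer is $p_x(M)/\|p_x(M)\|$. Hence $N_x(M)=\|p_x(M)\|/2$, which does not depend on $x$. For the Gaussian kernel this equals $\|M\|/\sqrt2$. Writing $Q_d$ for the corresponding constant, we obtain

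$$J^*\sim Q_d\Big(\int\rho^{d/(d+4)}\Big)^{1+4/d}k^{-4/d}.$$

### D. An Illustration

Take the Gaussian kernel and the uniform density on $[0,1]$. K-means with $k$ equal intervals has error about $1/(12k^2)$. Its matrix $G$ consists of step functions, and each centroid averages about $n/k$ observations.

In Eq. (5), the best representation of $x$ uses its two neighbors $a\le x\le b$ in $Y$. Thus $\Delta_Y(x)=(x-a)(b-x)/\sqrt2$ and $\int_a^b\Delta_Y^2=(b-a)^5/60$. Equal spacing is best, so $Q_1=1/60$ and $J^*\sim1/(60k^4)$. This value is attained asymptotically by using single observations as basis vectors and piecewise linear hat functions as the columns of $G$, with the rows slightly rescaled.

## III. Basic estimates

In this section $\phi$ is any curved map. We write $\mathbb E_\ell g=\sum_jW_{j\ell}g(x_j)$ and

$$z_{i\ell}=a_\ell-x_i,\qquad \sigma_{i\ell}^2=\mathbb E_\ell|y-x_i|^2\ \ge|z_{i\ell}|^2,\qquad M_i=\sum_{\ell:\ \sigma_{i\ell}\le\sqrt h}G_{i\ell}z_{i\ell}z_{i\ell}^T .$$

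The first lemma is a test-function argument in the manner of [14].

**Lemma 4:** For every factorization and every $i$,

$$\Big|\sum_\ell G_{i\ell}-1\Big|+\Big|\sum_\ell G_{i\ell}z_{i\ell}\Big|+\sum_\ell G_{i\ell}\sigma_{i\ell}^2\le C\|r_i\|.$$

Proof. By (C2), $c\sum_\ell G_{i\ell}\sigma_{i\ell}^2\le-\langle u_{x_i},r_i\rangle\le\|r_i\|$. Taylor's formula gives

$$-r_i=\Big(\sum_\ell G_{i\ell}-1\Big)\phi(x_i)+D\phi(x_i)\sum_\ell G_{i\ell}z_{i\ell}+O\Big(\sum_\ell G_{i\ell}\sigma_{i\ell}^2\Big).$$

The other two bounds follow from (C1), which holds uniformly by compactness. □

In particular, sublevel sets of $J$ are compact, so $J^*$ is attained. At a KKT point, Eq. (1) gives $\langle r_i,\phi(x_i)\rangle=\|r_i\|^2$. Hence $\|r_i\|\le C$ and $\sum_\ell G_{i\ell}\le C$ there.

**Lemma 5:** With probability at least $1-n^{-2}$:

(a) Every convex set $K$ contains at most $C(n\operatorname{vol}K+\log n)$ samples.

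(b) Every convex $K\subset\Omega$ with no sample in its interior has volume at most $C\log n/n$. Consequently every point of $\Omega$ is within $C(\log n/n)^{1/d}$ of a sample.

Proof. We use the Vapnik–Chervonenkis relative deviation inequalities [15]. For a class of sets of fixed VC dimension, they imply that with the stated probability the empirical and true probabilities of every set are each at most twice the other plus $C\log n/n$. Apply this to ellipsoids. By John's theorem, a convex body contains an ellipsoid and is contained in another, both with volume within a factor $d^d$ of its own. A bounded convex set of volume zero lies in ellipsoids of arbitrarily small volume. For the last assertion, intersect a ball with a convex piece of $\Omega$ containing its center. □

We work on this event from now on. In the regime (4) it holds almost surely for all large $n$.

The next lemma handles the boundary of $\Omega$ by the projection device of Dudley [16] and Bronshtein and Ivanov [17].

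**Lemma 6:** For $0<t\le1$ there is a set $Y_t\subset\Omega$ of at most $Ct^{-d}$ points such that every $\phi(x)$, $x\in\Omega$, is within $Ct^2$ of the convex hull of $\phi(Y_t)$.

Proof. We may assume that $\Omega$ is convex. Let $\Pi$ be the nearest-point map onto $\Omega$, and let $C_0$ bound $\|D\phi\|$ on $\Omega$. Let $Y_t$ be the image under $\Pi$ of the points of $t\mathbb Z^d$ within $C_0+\sqrt d$ of $\Omega$. By separation, it suffices to prove $\max_\Omega F\le\max_{Y_t}F+Ct^2$ for $F=\langle u,\phi(\cdot)\rangle$ with $\|u\|=1$.

Let $x$ maximize $F$ on $\Omega$ and put $g=\nabla F(x)$, so that $\Pi(x+g)=x$. Choose a grid point $z$ within $\sqrt d\,t$ of $x+g$, and let $y=\Pi(z)$. Then $|y-x|\le\sqrt d\,t$ and $(z-y)\cdot(x-y)\le0$. Since $z-y=g+O(t)$, we get $g\cdot(x-y)\le Ct^2$. Therefore $F(y)\ge F(x)-Ct^2$. □

## IV. Sparsity of Kernel-NMF

In this section we fix a KKT point with $J\le Ah^4$, and assume $k^2\log n\le n$. Two quantities measure how fully the factorization spans $\mathbb R^d$ near a sample and near a factor:

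$$w_i=\min_{|v|=1}\sum_\ell G_{i\ell}|v\cdot z_{i\ell}|,\qquad \lambda_\ell=\lambda_{\min}(\bar M_\ell),\quad\text{where }\bar M_\ell=\frac1n\sum_iG_{i\ell}M_i .$$

Propositions 8 and 9 below show that lower bounds on these quantities force exact zeros. Propositions 10 and 11 show that such lower bounds hold for most rows and columns.

**Proof of Theorem 1.** Take $t=Ch$ in Lemma 6 and move each point of $Y_t$ to its nearest sample, at distance $O(h^2)$. This gives $J^*\le Ch^4$ for large $k$. For bounded $k$, take $G=0$.

For (A), let $\theta\ge\max(A,2)$ and suppose $k\ge\theta^C$. By Propositions 8 and 10, all but $Cn/\theta$ rows use only factors with $|z_{i\ell}|\le\theta^Ch$. By Lemma 5, there are at most $Cn\theta^{Cd}$ such pairs $(i,\ell)$. Hence, for a small enough $\gamma$, at most $Cn/\theta$ rows have more than $\theta^{1/\gamma}$ nonzero entries. This is also true when $k<\theta^C$, since a row has only $k$ entries. Now put $\theta=s^\gamma$; the claim is trivial if $s^\gamma<\max(A,2)$. The second assertion is Proposition 10 with $\theta=k^\gamma$.

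For (B), let $B$ be the set of columns in question. Proposition 9, Lemma 4 and the Cauchy–Schwarz inequality give

$$\sum_{\ell\in B}\lambda_\ell\le\frac Cn\sum_{i,\ell}G_{i\ell}|z_{i\ell}|\,\|r_i\|\le\frac Cn\sum_i\|r_i\|^{3/2}\le CA^{3/4}h^3.\tag{6}$$

Apply Proposition 11 with $\beta=CA^{3/4}h$. If $\beta>1$, the claim follows from $m(B)\le C$. □

### A. Exact zeros

In this subsection the kernel is Gaussian.

**Lemma 7:** On the convex hull of $\Omega$ we have $\langle r_i,\phi(y)\rangle=\kappa(x_i,y)V_i(y)$, where $V_i(x_i)=\|r_i\|^2$, $|V_i|+|\nabla V_i|\le C\|r_i\|$, and

$$c\sum_\ell G_{i\ell}z_{i\ell}z_{i\ell}^T\ \preceq\ -\nabla^2V_i\ \preceq\ C\|r_i\|I .$$

Proof. With $P=WG^T$, direct calculation gives

$$V_i(y)=1-\sum_jP_{ji}\,\kappa(x_i,x_j)\,e^{(x_j-x_i)\cdot(y-x_i)}.$$

Thus $-\nabla^2V_i$ lies between constant multiples of $\sum_jP_{ji}(x_j-x_i)(x_j-x_i)^T$. This matrix dominates $\sum_\ell G_{i\ell}z_{i\ell}z_{i\ell}^T$ by Jensen's inequality, and its trace is at most $C\|r_i\|$ by Lemma 4. The bounds on $V_i$ and $\nabla V_i$ hold because $\phi(y)/\kappa(x_i,y)$ and its derivative are bounded. □

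**Proposition 8:** If $w_i>0$ and $G_{i\ell}>0$, then $|z_{i\ell}|\le C\|r_i\|^2/w_i^3$.

Proof. We drop the index $i$. By Cauchy–Schwarz, $\sum_\ell G_\ell z_\ell z_\ell^T\succeq cw^2I$. Lemma 7 therefore gives

$$V(y)=\|r\|^2+b\cdot(y-x)-D(y),\qquad cw^2|y-x|^2\le D(y)\le C\|r\||y-x|^2,\tag{7}$$

with $|b|\le C\|r\|$. If $G_\ell>0$, then Eq. (1) says that $\mathbb E_\ell[\kappa(x,y)V(y)]=0$. Since $|1-\kappa(x,y)|\le C|y-x|$, it follows that

$$|b\cdot z_\ell|\le\|r\|^2+C\|r\|\sigma_\ell^2 .$$

Multiplying by $G_\ell$ and summing gives the better bound $|b|\le C\|r\|^2/w$. The same equality, together with the lower bound on $D$, gives $cw^2\sigma_\ell^2\le\|r\|^2+|b|\sigma_\ell$. Hence

$$\sigma_\ell\le C\big(\|r\|/w+\|r\|^2/w^3\big).$$

The second term dominates, because $w^2\le C\|r\|$ by Lemma 4. □

**Proposition 9:** Let $\eta_\ell=\frac1n\sum_iG_{i\ell}|z_{i\ell}|\|r_i\|$. If $\lambda_\ell>C\eta_\ell$, then column $\ell$ of $W$ has at most $C\log n$ nonzero entries.

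Proof. Consider

$$F(y)=\frac1n\sum_i\frac{G_{i\ell}\langle r_i,\phi(y)\rangle}{\kappa(a_\ell,y)}=\frac1n\sum_iG_{i\ell}\,\kappa(x_i,a_\ell)\,e^{-z_{i\ell}\cdot(y-a_\ell)}V_i(y).$$

Every derivative of the exponential contributes a factor $z_{i\ell}$. By Lemma 7,

$$\nabla^2F\preceq-c\bar M_\ell+C\eta_\ell I\prec0$$

on the convex hull of $\Omega$. By Eq. (2), $F\le0$ at every sample and $F=0$ on the support of the column.

Let $K$ be the convex hull of the support points in one convex piece of $\Omega$. Strict concavity makes $F$ positive in the interior of $K$, so this interior contains no sample. Lemma 5(b) gives $\operatorname{vol}K\le C\log n/n$. By Lemma 5(a), $K$ contains at most $C\log n$ samples. Sum over the pieces. □

The last step says that the support forms an empty convex polytope. Such polytopes in planar random samples are studied in [18].

### B. Most rows and columns are nondegenerate

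The next two propositions hold for every curved map.

**Proposition 10:** Let $\theta\ge\max(A,2)$ and $k\ge\theta^C$. For all but $Cn/\theta$ indices $i$, we have $\|r_i\|\le\theta h^2$ and $w_i\ge\theta^{-C}h$, and row $i$ of $G$ has at least $d+1$ nonzero entries.

Proof. Let $C_1$ be a large constant. Set $\tau_0=1$, and for $1\le j\le d+1$ define

$$L_j=C_1\theta/\tau_{j-1},\qquad n_j=\theta L_j^d,\qquad \tau_j=1/(\theta n_j^d).$$

All these numbers lie between $\theta^{-C}$ and $\theta^C$. Discard the at most $n/\theta$ indices with $\|r_i\|>\theta h^2$. Also discard $i$ if, for some $j$, one of the following holds:

- more than $n_j$ factors are located within $L_jh$ of $x_i$;
- $x_i$ is within $\tau_jh$ of the affine span of at most $d$ of these locations.

To count these indices, tile space by cubes of side $h$. There are $O(k)$ cubes meeting $\Omega$, and each holds $O(n/k)$ samples. Each location is within $L_jh$ of $O(L_j^d)$ cubes. So only $O(k/\theta)$ cubes have more than $n_j$ locations within that distance. Any other cube gives rise to at most $n_j^d$ affine spans. By Lemma 5, each span excludes $O(n\tau_j/k+\log n)=O(n\tau_j/k)$ samples of the cube. In total, $O(n/\theta)$ indices are discarded.

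Fix a remaining index and put $\zeta_\ell=z_{i\ell}/h$ and $g_\ell=G_{i\ell}$. By Lemma 4,

$$\tfrac12\le\sum g_\ell\le2,\qquad\Big|\sum g_\ell\zeta_\ell\Big|\le C\theta h,\qquad\sum g_\ell|\zeta_\ell|^2\le C\theta .$$

The ball of radius $L_1$ carries mass at least $1/4$. It therefore contains some $\zeta_{\ell_1}$ with $g_{\ell_1}\ge1/(4n_1)$.

Suppose $\zeta_{\ell_1},\ldots,\zeta_{\ell_j}$ have been chosen in the ball of radius $L_j$, where $j\le d$. Their affine span $\mathcal F$ is at a distance $t\ge\tau_j$ from the origin. Choose a unit vector $v$ with $v\cdot\zeta=-t$ on $\mathcal F$. Then

$$\sum_{|\zeta_\ell|\le L_{j+1}}g_\ell\,(v\cdot\zeta_\ell+t)\ \ge\ \frac t4-C\theta h-\frac{C\theta}{L_{j+1}}\ \ge\ \frac{\tau_j}8 .$$

Some index $\ell_{j+1}$ in this sum thus satisfies

$$g_{\ell_{j+1}}\operatorname{dist}(\zeta_{\ell_{j+1}},\mathcal F)\ge\frac{\tau_j}{8n_{j+1}} .$$

The two factors on the left are at most $2$ and $2L_{j+1}$, so both are at least $\theta^{-C}$.

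We obtain a $d$-simplex with volume at least $\theta^{-C}$, diameter at most $\theta^C$, and mass at least $\theta^{-C}$ at each vertex. Its width in every direction is at least $\theta^{-C}$. This gives the bound on $w_i$. □

**Proposition 11:** If $\sum_{\ell\in B}\lambda_\ell\le\beta h^2$ with $h\le\beta\le1$, then $m(B)\le C\sqrt A\,\beta^{2/(3d+6)}$.

Proof. Put $L=\beta^{-1/(3d+6)}$ and $\delta=L^{-d-1}$, and note that $Lh\le\sqrt h$. Let $v_\ell$ be a unit eigenvector of $\bar M_\ell$ for $\lambda_\ell$. We divide the pairs $(i,\ell)$ with $\ell\in B$ into three classes.

Pairs with $\sigma_{i\ell}>Lh$ contribute at most $C\sqrt J/(Lh)^2\le C\sqrt A/L^2$ to $m(B)$, by Lemma 4.

Next consider pairs with $\sigma_{i\ell}\le Lh$ and $|v_\ell\cdot z_{i\ell}|\le\delta h$. For each $\ell$, the samples involved lie in a convex set of volume at most $C\delta L^{d-1}/k$. These pairs contribute at most $C(L^{-2}+1/k)\le C/L^2$.

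At most $CnL^d$ pairs remain. Each satisfies $v_\ell^TM_iv_\ell\ge G_{i\ell}\delta^2h^2$, so the sum of $G_{i\ell}^2$ over them is at most $n\beta/\delta^2$. By Cauchy–Schwarz they contribute at most $CL^{d/2}\sqrt\beta/\delta=C/L^2$. □

## V. The approximation error

We now work in the regime (4), with $\phi$ curved. The boundary of $\Omega$ has measure zero, so all samples are interior points almost surely. Put $\varepsilon_i=N_{x_i}(M_i)$, and let $u_i\in U_{x_i}$ attain this maximum.

**Proof of Theorem 3.** Lemma 12 below gives $0<Z<\infty$, and Proposition 15 gives the upper bound in (A).

Consider an asymptotically optimal sequence and sets $B$ with $m(B)\to0$. Pass to any subsequence along which $k^{-1}\sum_{\ell\notin B}\delta_{a_\ell}$ converges weakly to a measure $\alpha$. Its total mass is at most one. Lemma 13 and Proposition 14, with $O=\operatorname{int}\Omega$, give the lower bound in (A).

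Next let $O$ be an open cube with closure in $\operatorname{int}\Omega$, and let $O'=\operatorname{int}\Omega\setminus\bar O$. Applying Proposition 14 to both sets gives

$$Z^{1+4/d}\ \ge\ \frac{(\int_O\omega)^{1+4/d}}{\alpha(O)^{4/d}}+\frac{(\int_{O'}\omega)^{1+4/d}}{\alpha(O')^{4/d}} .$$

Since $\alpha(O)+\alpha(O')\le1$, the equality case of Hölder's inequality forces $\alpha(O)=\int_O\omega/Z$. Thus $\alpha$ is the probability measure with density $\omega/Z$. Its total mass shows that $|B|=o(k)$, and the choice $B=\emptyset$ gives the limiting distribution. □

### A. The local cost

**Lemma 12:** The function $N_x$ is sublinear, Lipschitz and monotone in the semidefinite order. For $M\succeq0$ it lies between $c\operatorname{Tr}M$ and $C\operatorname{Tr}M$. It is jointly continuous in $(x,M)$, and

$$N_x(M)=\inf\big\{\|\tfrac12D^2\phi(x)[M]+f+t\phi(x)\|:\ f\in\operatorname{cone}\phi(\Omega),\ t\in\mathbb R\big\}.\tag{8}$$

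The function $\omega$ is continuous on $\operatorname{int}\Omega$ and lies between two positive constants.

Proof. For $u\in U_x$, the function $\langle u,\phi(\cdot)\rangle$ has an interior minimum at $x$. Its Hessian there is bounded and positive semidefinite, and for $u=u_x$ it dominates $cI$. This proves the first two sentences. Eq. (8) is the dual formula for the distance to a convex cone, and it shows that $N$ is upper semicontinuous.

For lower semicontinuity, fix $u\in U_x$ and $\delta>0$. The function $\langle u+\delta u_x,\phi(\cdot)\rangle$ is strongly convex on a ball about $x$ and bounded away from zero on the rest of $\Omega$. Project $u+\delta u_x$ onto the orthogonal complement of $\phi(x'),\partial_1\phi(x'),\ldots,\partial_d\phi(x')$, and call the result $u'$. By (C1), $u'\to u+\delta u_x$ as $x'\to x$. For $x'$ near $x$, the function $\langle u',\phi(\cdot)\rangle$ is therefore convex on the ball and positive outside it, with zero value and gradient at $x'$. Hence $u'/(1+\delta)\in U_{x'}$. Let $x'\to x$ and then $\delta\to0$.

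It follows that $N_{x'}/N_x\to1$ uniformly over nonzero $M\succeq0$, so $Q(N_x)$ is continuous. Taking $Y$ to be the vertices of the cube bounds it above. The inequality $\Delta_Y\ge c\operatorname{dist}(\cdot,Y)^2$ and a volume count bound it below. □

**Lemma 13:** $\varepsilon_i^2+\|r_i+\varepsilon_iu_i\|^2\le(1+Ch^{1/4})\|r_i\|^2$.

Proof. Let $H\succeq0$ be the Hessian of $g=\langle u_i,\phi(\cdot)\rangle$ at $x_i$. Fix $\ell$ and write $\sigma=\sigma_{i\ell}$. Put $\zeta(y)=y-x_i$ if $|y-x_i|\le\sqrt\sigma$, and $\zeta(y)=0$ otherwise. Taylor's formula and $g\ge0$ give

$$g(y)\ge\tfrac12\zeta^TH\zeta-C\sqrt\sigma\,|y-x_i|^2\qquad(y\in\Omega).$$

Also $|\mathbb E_\ell\zeta-z_{i\ell}|\le\sigma^{3/2}$. By Jensen's inequality,

$$\langle u_i,f_\ell\rangle\ge\tfrac12z_{i\ell}^THz_{i\ell}-C\sigma^{5/2}.$$

Use this bound when $\sigma\le\sqrt h$, and $\langle u_i,f_\ell\rangle\ge0$ otherwise. Summing with weights $G_{i\ell}$ and applying Lemma 4 gives $-\langle u_i,r_i\rangle\ge\varepsilon_i-Ch^{1/4}\|r_i\|$. Now expand the square and use $\varepsilon_i\le C\|r_i\|$. □

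### B. Matching bounds

The reduction to small cubes follows the standard proof of Zador's theorem [12], [13].

**Proposition 14:** Suppose that, along a subsequence, $J=O(h^4)$, $m(B)\to0$ and $k^{-1}\sum_{\ell\notin B}\delta_{a_\ell}\to\alpha$. For every nonempty open $O\subset\Omega$,

$$\liminf\ \frac1{nh^4}\sum_{x_i\in O}\varepsilon_i^2\ \ge\ \Big(\int_O\omega\Big)^{1+4/d}\alpha(O)^{-4/d}.$$

Proof. Fix a closed cube $S\subset O$, a number $T\ge1$, and a cost $N$ such that $N\le N_x$ on positive semidefinite matrices for all $x\in S$. Let $Y$ consist of those points of $\{a_\ell:\ell\notin B\}\cup Th\mathbb Z^d$ that lie within $\sqrt h$ of $S$. Then

$$\limsup|Y|/k\le\alpha(S)+T^{-d}\operatorname{vol}S,$$

and $\Delta_Y\le CT^2h^2$ on $S$ for large $k$.

The grid lets us repair an inexact barycenter. If a probability vector on $Y$ has mean $x'$ and second moment $M$ about $x\in S$, then

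$$\Delta_Y(x)\le N(M)+CTh\,|x'-x|.\tag{9}$$

To see this, take the point at distance $Th$ from $x$ on the side opposite to $x'$, and represent it by the vertices of its grid cell. Mixing in this representation, with weight at most $|x'-x|/(Th)$, moves the mean to $x$.

Put $\delta=\max(h,m(B))^{1/4}$. Call $i$ regular if $\|r_i\|\le h^2/\delta$ and $\sum_{\ell\in B}G_{i\ell}\le\delta^3$. By Markov's inequality, all but $o(n)$ indices are regular.

For regular $i$ with $x_i\in S$, delete from row $i$ the entries with $\ell\in B$ or $\sigma_{i\ell}>\sqrt h$. By Lemma 4, the deleted mass is $O(\delta^3)$. By Cauchy–Schwarz, its first moment about $x_i$ is $O(\delta h)$. Normalizing the remaining entries gives a probability vector on $Y$ with mean $x_i+O(\delta h)$. Its second moment about $x_i$ is at most $(1+C\delta^3)M_i$. Eq. (9) now yields

$$\Delta_Y(x)\le\varepsilon_i+CT\delta h^2\qquad\text{for }x\in S,\ |x-x_i|\le\sqrt d\,h^{5/4}.\tag{10}$$

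Consider the cells of the grid $h^{5/4}\mathbb Z^d$ contained in $\Omega$. Each has expected sample count at least $ck^{3/4}\log n$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely all their counts are $1+o(1)$ times their expectations. The cells inside $S$ cover all but $o(1)$ of its volume. Since $\Delta_Y=O(h^2)$, Eq. (10) gives $\varepsilon_i^2\ge\Delta_Y(x)^2-o(h^4)$. Averaging over the cell of $x_i$ and summing, we get

$$\frac1n\sum_{x_i\in S}\varepsilon_i^2\ge(\min_S\rho)\int_S\Delta_Y^2-o(h^4).$$

By scaling Eq. (5), the integral is at least $Q(N)(\operatorname{vol}S)^{1+4/d}|Y|^{-4/d}$. Letting $n\to\infty$ and then $T\to\infty$, the contribution of $S$ to the lower limit is at least

$$(\min_S\rho)\,Q(N)\,(\operatorname{vol}S)^{1+4/d}\alpha(S)^{-4/d}.$$

Sum this over finitely many disjoint cubes in $O$ and apply Hölder's inequality. Let the cubes become small and exhaust $O$ in measure. Lemma 12 gives the result. □

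**Proposition 15:** $\limsup h^{-4}J^*\le Z^{1+4/d}$.

Proof. Fix a small rational $\eta>0$. We construct a deterministic dictionary of at most $k$ points of $\Omega$, in three parts.

First, take the set $Y_{Th}$ of Lemma 6, with $T$ so large that it has at most $\eta k/2$ points. This gives approximation error at most $CT^2h^2$ everywhere.

Second, choose finitely many disjoint closed cubes $S_j\subset\operatorname{int}\Omega$ that cover all but $\eta T^{-4}$ of its volume. Take them so small that $\rho$ and $N_x$ vary by a factor at most $1+\eta$ on each. Let $N_j$ be $1+\eta$ times the cost at the center of $S_j$, and choose a finite pattern attaining $Q(N_j)$ within a factor $1+\eta$. Divide $S_j$ into equal subcubes and place a scaled copy of the pattern on each. Use as many subcubes as are allowed by a budget of

$$k_j=(1-\eta)\,k\int_{S_j}\omega\,/Z$$

points. For large $k$, all these points lie in $\Omega$.

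Each $x\in S_j$ is then the mean of a probability vector $\mu$ on dictionary points within $O(h)$ of $x$. Its second moment is $h^2M(x)$ with $M(x)$ bounded, and by scaling,

$$\int_{S_j}N_j\big(h^2M(x)\big)^2dx\le(1+\eta+o(1))\,Q(N_j)(\operatorname{vol}S_j)^{1+4/d}k_j^{-4/d}.$$

Third, by Eq. (8), continuity and compactness, finitely many pairs $(f,t)$ suffice to attain $N_x(M)$ within $\eta$ for all relevant $(x,M)$. Add to the dictionary the $O(1)$ points that generate these vectors $f$. For a suitable pair, Taylor's formula shows that

$$(1+th^2)\sum_y\mu_y\phi(y)+h^2f$$

is within $h^2(N_x(M(x))+\eta)+O(h^3)$ of $\phi(x)$. For large $k$, its coefficients are nonnegative and sum to at most two.

Let $E(x)$ be the distance from $\phi(x)$ to the set of nonnegative dictionary combinations with coefficient sum at most two. Adding the estimates gives

$$\int E^2\rho\le\big(Z^{1+4/d}+C\eta+o(1)\big)h^4.$$

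The function $E^2/h^4$ is bounded and does not depend on the sample. By Hoeffding's inequality, the empirical mean of $E^2$ satisfies the same bound almost surely. Finally, replace each dictionary point by its nearest sample. By Lemma 5 and Eq. (4), this changes each approximation by $o(h^2)$. Let $\eta\to0$. □

### C. Sparsity for other kernels

Lemma 7 is special to the Gaussian kernel. For other kernels, the agreement of the two bounds determines the residuals accurately enough to replace it.

**Proof of Theorem 2.** For a radial kernel, $\varepsilon_iu_i=\frac12p_{x_i}(M_i)$. Lemma 13, Proposition 14 and asymptotic optimality give

$$r_i=-\tfrac12p_{x_i}(M_i)+\tilde r_i,\qquad\frac1n\sum_i\|\tilde r_i\|^2=o(h^4).\tag{11}$$

By Theorem 3, we may take $A$ constant in Propositions 10 and 11.

*Rows.* Fix $\theta$ and consider the indices supplied by Proposition 10. After discarding $o(n)$ more, we have $\|\tilde r_i\|=o(h^2)$ uniformly. Factors with $\sigma_{i\ell}>\sqrt h$ contribute only $O(\theta h^{3/2})$ to the sum defining $w_i$. Thus $M_i\succeq cw_i^2I$ for large $k$.

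Expand $V(y)=\langle r_i,\phi(y)\rangle$ about $x_i$ as in Eq. (7). The remainder is

$$D(y)=\tfrac12\langle p_{x_i}(M_i),\phi(y)\rangle+O(\|\tilde r_i\||y-x_i|^2).$$

By Eq. (3), it satisfies both bounds in Eq. (7). The proof of Proposition 8 now applies with the factor $\kappa(x,y)$ replaced by $1$. The counting argument for Theorem 1(A) gives the assertion about $G$.

*Columns.* Let $R_\ell=\frac1n\sum_iG_{i\ell}r_i$, and put

$$\xi_\ell=\big\|R_\ell+\tfrac12p_{a_\ell}(\bar M_\ell)\big\|,\qquad\Lambda_\ell=\operatorname{Tr}\bar M_\ell .$$

For $M\succeq0$, the map $x\mapsto p_x(M)$ has Lipschitz constant at most $C\operatorname{Tr}M$. Hence

$$\xi_\ell\le\frac Cn\sum_iG_{i\ell}\big(\|\tilde r_i\|+|z_{i\ell}|\|r_i\|\big).$$

By Eq. (11) and the last two inequalities of Eq. (6), $\sum_\ell\xi_\ell=o(h^2)$. By Lemma 4, $\sum_\ell\Lambda_\ell=O(h^2)$.

Let $F=\langle R_\ell,\phi(\cdot)\rangle$ and suppose $\lambda_\ell>0$. Eq. (3) gives $F(y)\le-c\lambda_\ell|y-a_\ell|^2+\xi_\ell$ on $\Omega$. The support of column $\ell$ therefore lies in the ball of radius $t=C\sqrt{\xi_\ell/\lambda_\ell}$ about $a_\ell$. On this ball,

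$$\nabla^2F\preceq(-c\lambda_\ell+C\Lambda_\ell t+C\xi_\ell)I .$$

Since $\lambda_\ell\le\Lambda_\ell$, the right side is negative definite when $\lambda_\ell^3>C\Lambda_\ell^2\xi_\ell$. In that case the last paragraph of the proof of Proposition 9 bounds the support size by $C\log n$.

For the set $B$ of remaining columns, Hölder's inequality gives

$$\sum_{\ell\in B}\lambda_\ell\le C\Big(\sum_\ell\Lambda_\ell\Big)^{2/3}\Big(\sum_\ell\xi_\ell\Big)^{1/3}=o(h^2).$$

Proposition 11 gives $m(B)\to0$, and Theorem 3(B) gives $|B|=o(k)$. □

## VI. Additional remarks

### A. The Gaussian constant

We found $Q_1=1/60$ in Section II-D. The constant can also be evaluated as the dimension grows.

**Proposition 16:** $Q_d\sim d/(8\pi^2e^2)$ as $d\to\infty$.

Proof. Let $b_d$ be the volume of the unit ball, so that $b_d^{-2/d}\sim d/(2\pi e)$. We have $\Delta_Y^2\ge\operatorname{dist}(\cdot,Y)^4/(2d)$, and the points within distance $t$ of $Y$ have volume at most $|Y|b_dt^d$. Integration gives $Q_d\ge b_d^{-4/d}/(2(d+4))$.

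For the upper bound, let $Y$ be the union of $2\mathbb Z^d$ and a Poisson process of intensity one. Multilinear interpolation on the grid gives $\Delta_Y^2\le d/2$ everywhere. Fix $x$ and choose $R$ with $b_dR^d=d^5$, so that $R^2\sim d/(2\pi e)$. Let $x+z_1,\ldots,x+z_q$ be the Poisson points within $R$ of $x$, and let $\bar z$ and $\Sigma$ be the empirical mean and covariance of the $z_j$. By Chebyshev's inequality, with probability $1-o(1)$,

$$|\bar z|\le R/d^2,\qquad\|\Sigma-R^2I/(d+2)\|\le R^2/d^2 .$$

The weights

$$\mu_j=\frac{1-(z_j-\bar z)^T\Sigma^{-1}\bar z}{q}=\frac{1+O(1/d)}q$$

then form a probability vector with $\sum\mu_jz_j=0$ and second moment at most $(1+o(1))R^2I/d$. Hence $\mathbb E\,\Delta_Y(x)^2\le(1+o(1))R^4/(2d)$.

Restrict $Y$ to the $(R+2\sqrt d)$-neighborhood of a large cube. As the cube grows, the number of points per unit volume tends in probability to $1+2^{-d}$. By Markov's inequality, some realization has nearly this many points and an average cost at most $1+1/d$ times the bound on the expectation. Rescale it to the unit cube. □

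### B. Relation to K-means and Semi-NMF

A curved map is bi-Lipschitz on $\Omega$, and the K-means cost of a partition is a weighted sum of squared pairwise distances. Kernel K-means therefore has error of the same order as K-means in $\mathbb R^d$, namely $k^{-2/d}$. By Theorem 3,

$$J^*\asymp J_{K\text{-means}}^2 .$$

Semi-NMF with $k$ factors is at least as accurate as the SVD with $k-1$ [19]. For the Gaussian kernel, truncating the power series of $e^{x\cdot y}$ bounds that error by $C\exp(-ck^{1/d})$. Thus requiring $W\ge0$ is what reduces the rate to a power of $k$.

The solutions also differ from those of K-means in form. For radial kernels, a typical basis vector combines $O(\log n)$ observations, whereas an average cluster contains $n/k$. The locations have density proportional to $\rho^{d/(d+4)}$, whereas optimal Euclidean K-means centers have density proportional to $\rho^{d/(d+2)}$ [12]. Convex-NMF thus gives relatively more of its factors to regions where data are rare.

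### C. The role of the hypotheses

Sparsity cannot hold for all data. If the columns of $X$ sum to zero, adding a positive constant to every entry of $W$ leaves $XW$ unchanged. Every solution then has a dense equivalent.

Some restriction on the KKT point is also needed. Let $v>0$ be the unit Perron eigenvector of the Gaussian kernel matrix. Take all columns of $W$ and $G$ to be positive multiples of $v$, with $WG^T=vv^T$. This satisfies Eqs. (1) and (2) and has no zero entries.

The error bound in Theorem 1 can be met without solving the optimization problem, since Lemma 6 supplies a starting point with $J\le Ck^{-4/d}$. Theorem 1 applies to any KKT point reached from there by a descent method. Part (A) uses only the equalities in Eq. (1), which are the fixed-point equations of the multiplicative update for $G$ in [3].

## VII. Conclusions

We have proved that Kernel-NMF is sparse without regularization, as Ding, Li and Jordan expected. We have also shown that on curved data the relaxation from K-means to Convex-NMF squares the rate of the error, with a sharp constant and a definite distribution of basis vectors. The optimal factorization acts as a local interpolation scheme: its nodes are built from few observations, and most observations are reconstructed from a few neighboring nodes.

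Our constants depend on the dimension and the bandwidth, and the sparsity theorems allow a small exceptional set of rows and columns. We do not know whether these exceptions or the factor $\log n$ can be removed, or whether exact sparsity holds for every curved feature map.
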